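# Large Deviations for Fixed-Budget Tests of Statistical Sequence Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In statistical sequence matching, two databases hold $M_1\ge M_2$ i.i.d. sequences with unknown distributions, and one must find the $K$ pairs that share a distribution. Zhou, Wang, Wei and Wang (2025) found the optimal mismatch exponent of sequential tests, which extend all sequences together until a random time. We ask whether the number of samples must be random if the test may choose which sequences to extend. We measure a test by its *gain*, the largest factor by which it multiplies the sequential exponent for all generating distributions simultaneously. When the budget holds only on average and $K<M_2$, the optimal gain is exactly $(M_1+M_2)/(2K)$. When the databases are large and overlap almost completely, a two-round test with a fixed budget has gain tending to $1$ if $K<M_2$, and to at least $3/2$ if $K=M_2$. In the latter case it beats the optimal sequential test for every tuple of distributions. The constant $3/2$ is optimal for five or more symbols, even among tests that stop at random. It becomes $2$ for two symbols or for distributions bounded away from zero. For arbitrary overlap and large $K$, three rounds with a fixed budget attain gain $\log 2-o(1)$. This is optimal for databases of equal size and small overlap on four or more symbols.

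## I. Introduction

Gutman [1] studied how to classify a sequence when the candidate distributions are known only through training sequences. With database de-anonymization in mind, Unnikrishnan [2] extended the problem to two databases whose sequences must be paired according to their distributions. Zhou *et al.* [3] refined the analysis of fixed-length tests for this problem.

Sequential tests improve on fixed-length tests in classification [4]–[6]. For sequence matching, Zhou, Wang, Wei and Wang [7] determined the best mismatch exponent of tests whose expected stopping time is bounded uniformly over the distributions. Low-complexity variants appear in [8]. In these works the sequences grow at preset rates, and the improvement comes from continuing when the data look atypical.

A random stopping time moves samples from typical realizations to rare ones. A large database offers a second source of spare samples, since most of its sequences remain typical even in a rare realization. This raises the question studied here: *can a test with a fixed total number of samples attain, or exceed, the optimal sequential exponent for all distributions at once?*

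The closest work on adaptive sampling for matching is by Yavas *et al.* [9]. They minimize the expected sample size at a fixed confidence level, and this sample size is unbounded over the distributions. In best-arm identification, fixed-budget elimination goes back to [10], and Imbens, Qin and Wager [11] showed that it can beat uniform fixed-length sampling on every instance. Our benchmark is the stronger, sequential one. Comparing exponents through their worst-case ratio is the competitive minimax criterion of Feder and Merhav [12], which was used for bandits in [13], [14]. To our knowledge, the question above has not been studied.

### A. Main Contributions

Let $\gamma_{\rm f}$ and $\gamma_{\rm a}$ be the optimal gains under a fixed and an average budget, and let $d$ be the alphabet size. The test of [7] has gain $1$, and a fixed-length test has gain at most $1/2$ when $K\ge2$. We obtain the following values as $K\to\infty$.

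| Overlap | Distributions | $\gamma_{\rm f}$ | $\gamma_{\rm a}$ |
|---|---|---|---|
| $M_1/K\to1$, $K<M_2$ | any | $1$ | $1$ |
| $M_1/K\to1$, $K=M_2$ | $d\ge5$ | $3/2$ | $3/2$ |
| $M_1/K\to1$, $K=M_2$ | $d=2$, or bounded away from zero | $2$ | $2$ |
| $M_1=M_2$, $K/M_2\to0$ | $d\ge4$ | $\log2$ | $M_2/K$ |
| $M_1=M_2$, $K/M_2\to0$ | bounded away from zero | $1$ | $M_2/K$ |

In the first three rows, two rounds of sampling are asymptotically optimal and random stopping adds nothing. In the last two rows, random stopping is worth an unbounded factor. Our tests do not use the generating distributions, and all converse bounds allow arbitrary adaptive sampling.

### B. Organization for the Rest of the Paper

Section II states the problem. Sections III and IV give the tests and results for average and fixed budgets, and Sections V and VI prove them. Section VII lists what remains open.

## II. Problem Formulation and Existing Results

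### Notation

Logarithms are natural. The alphabet is $\{1,\dots,d\}$ with $d\ge2$ fixed, and $\mathbf 1_x$ is the point mass at $x$. For nonnegative vectors $P,Q$, put

$$h(P,Q):=\big\|\sqrt P-\sqrt Q\big\|_2,\qquad D(P\|Q):=\sum_x\Big(P(x)\log\frac{P(x)}{Q(x)}-P(x)+Q(x)\Big).$$

On distributions these are the Hellinger distance and the KL divergence. *Distance* always refers to $h$. With $\psi(t):=-2\log(1-t^2/2)$, the Rényi divergence of order $1/2$ satisfies

$$D_{1/2}(P\|Q)=\psi(h(P,Q))=\min_{Z}\{D(Z\|P)+D(Z\|Q)\},\tag{1}$$

where $Z$ ranges over distributions.

### A. System Model

Fix integers $M_1\ge M_2\ge K\ge1$ with $M_1\ge2$, and let $M:=M_1+M_2$. The two databases contain $M_1$ and $M_2$ mutually independent sequences, and sequence $v$ is i.i.d. with distribution $P_v$.

A *pair* $(i,j)$ consists of a sequence $i$ of the first database and a sequence $j$ of the second. It is *true* if $P_i=P_j$ and *false* otherwise. A sequence is *matched* if it belongs to a true pair. A $k$*-matching* is a set of $k$ disjoint pairs.

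For $\varepsilon\in[0,1/d)$, let $\Theta_\varepsilon$ be the set of tuples $\mathbf P=(P_v)$ such that all probabilities exceed $\varepsilon$, the distributions within each database are distinct, and exactly $K$ pairs are true. Thus $\varepsilon=0$ requires only full support. The true pairs form a $K$-matching $\mathcal M=\mathcal M(\mathbf P)$.

At each step, a test uses its past observations to select a sequence and reads the next symbol of that sequence. After $\tau$ symbols in total, it outputs a $K$-matching. We consider families $\Phi=(\Phi_N)$ that satisfy one of two constraints for all large $N$:

- *fixed budget:* $\tau\le MN$ for every realization;
- *average budget:* $\mathbb E_{\mathbf P}[\tau]\le MN$ for every $\mathbf P\in\Theta_\varepsilon$.

### B. Performance Metric

Let $\beta_N(\mathbf P)$ be the probability that the output differs from $\mathcal M(\mathbf P)$. The mismatch exponent is

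$$E(\Phi|\mathbf P):=\liminf_{N\to\infty}-\frac1N\log\beta_N(\mathbf P).$$

Consider exponentially consistent tests that read all sequences at the same rate and meet the average budget. By [7, Theorem 1], their best exponent is

$$E_{\rm s}(\mathbf P):=\min_{\mathcal A\ne\mathcal M}\ \sum_{(i,j)\in\mathcal A\setminus\mathcal M}D_{1/2}(P_i\|P_j),\tag{2}$$

where $\mathcal A$ ranges over $K$-matchings. A single test attains (2) for all $\mathbf P$. We define the *gain* of $\Phi$ as

$$\inf_{\mathbf P\in\Theta_\varepsilon}\frac{E(\Phi|\mathbf P)}{E_{\rm s}(\mathbf P)}.$$

Its suprema under the fixed and average budgets are $\gamma_{\rm f}$ and $\gamma_{\rm a}$. Clearly $\gamma_{\rm f}\le\gamma_{\rm a}$. The limit $N\to\infty$ is always taken before the databases grow.

## III. Main Results for the Case of an Average Budget

### A. Preliminaries

Let $\Delta_{\rm m}$ be the least distance between the distributions of two different true pairs. Let $\Delta_{\rm u}$ be the least value of $h(P_i,P_j)$ over pairs with an unmatched member. Omitting any term whose range is empty, put

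$$\Delta:=\min\{\Delta_{\rm m},\Delta_{\rm u}/\sqrt2\}.$$

Thus every false pair has $h(P_i,P_j)\ge\Delta$, and every pair with an unmatched member has $h(P_i,P_j)\ge\sqrt2\Delta$.

**Lemma 1.** *We have $E_{\rm s}=\min\{2\psi(\Delta_{\rm m}),\psi(\Delta_{\rm u})\}$. If $K\ge2$, then $\Delta\le2/(K^{1/d}-1)$. If $\Delta<1$, then $E_{\rm s}\le2\Delta^2/(1-\Delta^2)$.*

**Lemma 2.** *Let $P,Q$ have positive entries and let $W,Z$ be nonnegative vectors.*

- *(a) $D(W\|P)\ge h^2(W,P)$.*
- *(b) $D(W\|P)\ge2\big(1-h(W,P)/\sigma\big)h^2(W,P)$, where $\sigma:=\min_x\sqrt{P(x)}$.*
- *(c) $D(W\|P)+D(W\|Q)=h^2(P,Q)+2D(W\|\sqrt{PQ})$.*
- *(d) If $W\le Z$ entrywise, then $\sqrt{D(W\|P)}\le\sqrt{D(Z\|P)}+\sqrt2\,h(W,Z)$.*
- *(e) $D(W\|P)+D(Z\|P)\ge(\log2)\,h^2(W,Z)$.*

Both lemmas are proved in the Appendix. We also use two standard bounds. Suppose that $n$ fresh symbols are read from each sequence in a set $\mathcal S$, giving types $Z_v$. The method of types [15, Ch. 11] gives

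$$\Pr\Big\{\sum_{v\in\mathcal S}D(Z_v\|P_v)\ge s\Big\}\le(n+1)^{d|\mathcal S|}e^{-ns}.\tag{3}$$

By comparing volumes, the number of points in a ball of radius $r$ in $\mathbb R^d$ with pairwise distances at least $s$ is at most

$$(1+2r/s)^d.\tag{4}$$

Given types $Z_v$, a *best $k$-matching* is one that minimizes the largest $h(Z_i,Z_j)$ among its pairs. It can be found in polynomial time by thresholding and maximum matching. Ties are broken arbitrarily throughout.

### B. Test and Asymptotic Intuition

Since $K$ is known, a candidate matching can be confirmed without reading the sequences it leaves out. We use this in a scheme that alternates guessing and confirmation, in the manner of [16], [17].

Put $r:=N^{-1/5}$, $n_0:=\lceil\sqrt N\rceil$ and $p:=2M(MN+1)^de^{-N^{1/10}}$. Let $n$ be the largest integer with $Mn_0+2Kn\le(1-p)MN$. The test repeats the following cycle, using fresh symbols each time.

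1. Read $n_0$ symbols from every sequence and find a best $K$-matching.
2. Read $n$ symbols from each of its $2K$ members. If the new types in every pair are within distance $6r$, output the matching.

### C. Result and Discussions

**Theorem 1.** *For all parameters, this test meets the average budget and has gain at least $M/(2K)$. If $K<M_2$, then*

$$\gamma_{\rm a}=\frac{M_1+M_2}{2K}.$$

The proof is in Section V. Theorem 1 holds for databases of every size. The converse uses two unmatched sequences with almost equal distributions. In their presence any of the $K$ apparent matches might be the spurious one, so all $K$ must be confirmed.

## IV. Main Results for the Case of a Fixed Budget

### A. Tests

Let $m:=\lceil K^{1/3}\rceil$ and $\delta:=\sqrt{8/m}$, and assume that $K$ is large enough that $\delta\le1/100$. If a step asks for more objects than are available, it takes all of them. Our two tests share their first and last rounds.

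**First round.** Read $n$ symbols from every sequence, giving types $Z_v$. Let $\mathcal A_0$ be a best $(K-m)$-matching.

**Last round.** The input is a set $\mathcal R$ of *recalled* sequences and a set $\mathcal A\subseteq\mathcal A_0$ of *accepted* pairs that avoid $\mathcal R$. Read $32n$ fresh symbols from each sequence in $\mathcal R$. Output $\mathcal A$ together with a best $(K-|\mathcal A|)$-matching inside $\mathcal R$ for the new types. If there is no such matching, the output is arbitrary.

The **two-round test** chooses $\mathcal A$ and $\mathcal R$ as follows.

1. Repeat $m$ times: among the remaining pairs of $\mathcal A_0$, delete two pairs $(i,j),(i',j')$ that minimize $h(Z_i,Z_{i'})$. Call the result $\mathcal A_1$.
2. For each sequence $v$ not covered by $\mathcal A_1$, mark the $14^d$ pairs $(i,j)\in\mathcal A_1$ with smallest $h(Z_v,Z_i)$.
3. For each symbol $x$, mark the $m$ pairs $(i,j)\in\mathcal A_1$ with smallest $Z_i(x)$.
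4. Accept the unmarked pairs of $\mathcal A_1$, and recall all other sequences.

The **three-round test** chooses them as follows.

1. Call a pair *eligible* if at least one member is not covered by $\mathcal A_0$. Greedily choose $3m$ disjoint eligible pairs, each time minimizing $h(Z_i,Z_j)$. Their members are the *seeds*.
2. Read $mn$ fresh symbols from each seed $v$, giving a type $Z_v'$. List the $4^d+m$ sequences $v'$ of the other database with smallest $h(Z_{v'},Z'_v)$.
3. Recall the seeds, the listed sequences, and their partners in $\mathcal A_0$. Accept the pairs of $\mathcal A_0$ that avoid the recalled set.

The two tests read at most $n(M+L)$ symbols, where, respectively,

$$L=32\big[(1+2\cdot14^d)(M-2K+6m)+2dm\big],\qquad L=6m^2+384m(1+4^d+m).\tag{5}$$

Taking $n:=\lfloor MN/(M+L)\rfloor$ meets the fixed budget.

### B. Asymptotic Intuition

For large $K$, Lemma 1 gives $E_{\rm s}\approx2\Delta^2$. A deviation with an exponent of this order can substantially move only a few types. The test can therefore afford to reread everything that looks irregular.

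In the two-round test, an error that escapes recall must look like a consistent, well-separated matching. There are three cheapest ways for this to happen.

- Two unmatched sequences, one from each database, look like a true pair. This costs about $2\Delta^2$ and requires $K<M_2$.
- Two true pairs are exchanged. Merging the false pairs costs $2\Delta^2$, and keeping the two apparent pairs apart costs at least $\Delta^2$ more.
- Three true pairs are permuted cyclically. This costs at least $3\Delta^2$.

Away from the boundary of the simplex, each of the last two errors costs at least about $4\Delta^2$.

### C. Results and Discussions

**Theorem 2.** *Fix $d$ and $\varepsilon$, and let $K\to\infty$ with $M_1/K\to1$. Then*

$$\lim\gamma_{\rm f}=\lim\gamma_{\rm a}=\begin{cases}1&\text{if }K<M_2,\\ 3/2&\text{if }K=M_2,\ \varepsilon=0\text{ and }d\ge5,\\ 2&\text{if }K=M_2\text{ and either }\varepsilon>0\text{ or }d=2.\end{cases}$$

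*In the remaining case, where $K=M_2$, $\varepsilon=0$ and $d\in\{3,4\}$, all limit points of both gains lie in $[3/2,2]$. The two-round test attains all of these lower bounds.*

**Theorem 3.** *Let $\lambda:=\log2$ if $\varepsilon=0$, and $\lambda:=1$ if $\varepsilon>0$.*

- *(i) As $K\to\infty$, the three-round test has gain at least $\lambda-o(1)$, uniformly over $M_1\ge M_2\ge K$.*
- *(ii) If $K<M_2$ and either $\varepsilon>0$ or $d\ge4$, then $\gamma_{\rm f}\le\lambda M/(2(M_2-K))$.*

*In particular, under the assumption of (ii), $\gamma_{\rm f}\to\lambda$ when $K\to\infty$, $M_1/M_2\to1$ and $K/M_2\to0$.*

The proofs are in Section VI. When $K=M_2$, Theorem 2 gives a polynomial-time test with a deterministic sample bound that beats (2) at every tuple of distributions, provided the databases are large and $M_1/K$ is close to one. A single unmatched sequence in each database lowers the optimal limiting gain to $1$. The database sizes needed by our proofs grow exponentially with $d$, and we have not optimized the constants.

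The model of [7] also allows the two databases to grow at unequal rates $2s$ and $2(1-s)$. When $K=M_1=M_2$, this does not give a stronger benchmark. Exchanging two true pairs with distributions $P,Q$ then costs $2f(s)+2f(1-s)$, where $f(s):=-\log\sum_xP(x)^sQ(x)^{1-s}$. By concavity of $f$, this is at most $4f(1/2)=2D_{1/2}(P\|Q)$.

### D. Benefit of Sequentiality

For $K\ge2$, a test that reads exactly $N$ symbols from every sequence has gain at most $1/2$. To see this, take a tuple with $E_{\rm s}=2D_{1/2}(P\|Q)$, where $P,Q$ belong to two true pairs, and exchange their members in the second database. This preserves $E_{\rm s}$, while the Chernoff information between the two tuples is $D_{1/2}(P\|Q)$.

Once sequences can be chosen adaptively, the benefit of random stopping is measured by $\gamma_{\rm a}/\gamma_{\rm f}$. Let $M_1=M_2>K$ and $\rho:=K/M_2$, and assume that $\varepsilon>0$ or $d\ge4$. Theorems 1 and 3 give

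$$\gamma_{\rm a}=\frac1\rho,\qquad \lambda-o(1)\le\gamma_{\rm f}\le\min\Big\{\frac1\rho,\frac{\lambda}{1-\rho}\Big\}\le1+\lambda.$$

The benefit is thus of order $1/\rho$, and by Theorem 2 it disappears as $\rho\to1$. If $\varepsilon=0$ and $\rho<1-\log2\approx0.307$, no fixed-budget test attains (2) for all distributions.

## V. Proof for the Case of an Average Budget (Theorem 1)

### A. Achievability

*1) Expected number of samples.* We have $n/N\to M/(2K)$, so $n_0\le n\le MN$ for large $N$. By (3) and Lemma 2(a), with probability at least $1-p$ every type in a cycle is within $r$ of its generating distribution.

On this event, the types in each true pair are within $2r$ of each other. The same therefore holds for each candidate pair. The distributions in a candidate pair are then within $4r$, and its new types are within $6r$, so the test stops. Hence the expected number of cycles is at most $1/(1-p)$ for every $\mathbf P$, and the budget is met.

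*2) Mismatch probability.* Let $b_N$ be the minimum of

$$\sum_{(i,j)\in\mathcal A}\big(D(Z_i\|P_i)+D(Z_j\|P_j)\big)$$

over $K$-matchings $\mathcal A\ne\mathcal M$ and distributions with $h(Z_i,Z_j)\le6r$ on $\mathcal A$. Compactness and (1) give $b_N\to E_{\rm s}$. By (3), a given cycle outputs a wrong matching with probability at most $(n+1)^{dM}e^{-nb_N}$. Summing over cycles multiplies this by at most $1/(1-p)$. The exponent is therefore at least $ME_{\rm s}/(2K)$.

### B. Converse

The next lemma supplies all converse bounds in the paper.

**Lemma 3.** *Let $\mathbf P^1,\dots,\mathbf P^T\in\Theta_\varepsilon$, and let $\mathbf P'$ be any tuple with full support. Put*

$$E_*:=\min_gE_{\rm s}(\mathbf P^g),\qquad D_*:=\max_v\sum_{g=1}^TD(P_v'\|P_v^g).$$

- *(i) If $\mathbf P'\in\Theta_\varepsilon$ and $\mathcal M(\mathbf P')\ne\mathcal M(\mathbf P^g)$ for all $g$, then $\gamma_{\rm a}\le MD_*/(TE_*)$.*
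- *(ii) If $T\ge2$ and the matchings $\mathcal M(\mathbf P^g)$ are distinct, then $\gamma_{\rm f}\le MD_*/((T-1)E_*)$.*

*When $\varepsilon=0$, the tuples may also have zero entries, provided $D_*$ and $E_*$ are finite.*

*Proof.* Take a test with gain at least $\gamma>0$. Under $\mathbf P'$, let $n_v$ be the expected number of symbols read from $v$, and let $\pi_g$ be the probability that the output differs from $\mathcal M(\mathbf P^g)$.

The change-of-measure inequality [18, Lemma 1] states that $\sum_vn_vD(P'_v\|P^g_v)$ is at least the binary KL divergence between the probabilities, under $\mathbf P'$ and $\mathbf P^g$, of any event determined at the stopping time. Hence

$$\pi_g\log\frac1{\beta_N(\mathbf P^g)}\le\sum_vn_vD(P_v'\|P_v^g)+\log2.$$

In both cases $\sum_vn_v\le MN$. Summing over $g$ and dividing by $N$ gives

$$(\gamma E_*-o(1))\sum_g\pi_g\le MD_*+o(1).$$

In case (i), the test is consistent under $\mathbf P'$, so every $\pi_g\to1$. In case (ii), the events that the output equals $\mathcal M(\mathbf P^g)$ are disjoint, so $\sum_g\pi_g\ge T-1$.

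For the last claim, mix every distribution with the uniform distribution, using a common weight tending to zero. This preserves all equalities and inequalities between distributions, does not increase $D_*$ by convexity, and changes $E_*$ continuously. ∎

Our constructions use fixed, distinct *base distributions* $R_0,R_1,\dots$, with entries above $\varepsilon$ unless stated otherwise. Every true pair or unmatched sequence that is not mentioned receives a base distribution of its own.

Let $R_g^+$ and $R_g^-$ lie on opposite sides of $R_g$ on a fixed line in the simplex, each at distance $t$ from $R_g$. As $t\to0$, we have $h(R_g^+,R_g^-)\sim2t$. The KL divergence between any two of these three distributions is asymptotic to twice their squared distance.

Now suppose that $K<M_2$. In $\mathbf P'$, give the true pair $(i_g,j_g)$ the distribution $R_g$, for $g=1,\dots,K$. Choose a further pair $(i_0,j_0)$, with $P'_{i_0}=R_0$ and with $P'_{j_0}$ at distance $t^2$ from $R_0$. Obtain $\mathbf P^g$ by assigning $R_g^+$ to $i_g$, $R_g^-$ to $j_g$, and $R_0$ to $j_0$.

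Each $i_g$ and $j_g$ changes in only one alternative, and $j_0$ contributes $O(t^4)$, so $D_*\sim2t^2$. Lemma 1 gives $E_*\sim4t^2$. Lemma 3(i) with $T=K$ yields $\gamma_{\rm a}\le M/(2K)$. ∎

## VI. Proof for the Case of a Fixed Budget (Theorems 2 and 3)

In Sections VI-A to VI-C, $o(1)$ refers to $K\to\infty$ and is uniform in $\mathbf P$, $N$ and the observations.

### A. Analysis of the First and Last Rounds

Define

$$C:=\sum_vD(Z_v\|P_v),\qquad e_v:=h(Z_v,P_v).$$

Then $\sum_ve_v^2\le C$ by Lemma 2(a). For a pair $a=(i,j)$, let $W_a$ be the entrywise minimum of $Z_i$ and $Z_j$, and put

$$C_a:=D(W_a\|P_i)+D(W_a\|P_j).$$

Lemma 2(c) gives

$$C_a\ge\Delta^2\ \text{ if $a$ is false},\qquad C_a\ge2\Delta^2\ \text{ if $a$ has an unmatched member}.\tag{6}$$

**Lemma 4.** *Suppose that $C\le4\Delta^2$. Then $h(Z_i,Z_j)\le\delta\Delta$ for all $(i,j)\in\mathcal A_0$. Moreover, every $\mathcal S\subseteq\mathcal A_0$ with $|\mathcal S|\le4$ satisfies*

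$$\Big(\sum_{a\in\mathcal S}C_a\Big)^{1/2}\le\sqrt C+3\delta\Delta.\tag{7}$$

*Proof.* The sum of $h^2(Z_i,Z_j)$ over true pairs is at most $2\sum_ve_v^2\le8\Delta^2$. At most $m$ terms exceed $8\Delta^2/m=\delta^2\Delta^2$. The remaining true pairs contain a $(K-m)$-matching, so the first claim follows from the choice of $\mathcal A_0$.

Next, $h^2(W_a,Z_i)+h^2(W_a,Z_j)=h^2(Z_i,Z_j)$. Apply Lemma 2(d) to every sequence covered by $\mathcal S$, and then the Euclidean triangle inequality. This bounds the left side of (7) by $\sqrt C+\sqrt{2|\mathcal S|}\,\delta\Delta$. ∎

Call $(\mathcal A,\mathcal R)$ *sound* if $\mathcal A\subseteq\mathcal M$ and all other true pairs lie inside $\mathcal R$. Suppose that it is sound and that the divergences of the last-round types sum to less than $\Delta^2/8$. Then the distances of any two of these types from their distributions sum to less than $\Delta/2$. True pairs inside $\mathcal R$ have type distance below $\Delta/2$, and false pairs have type distance above $\Delta/2$. The output is therefore correct. By (3),

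$$\beta_N(\mathbf P)\le\Pr\{(\mathcal A,\mathcal R)\text{ is not sound}\}+(32n+1)^{dM}e^{-4n\Delta^2}.\tag{8}$$

### B. Achievability for Theorem 2

Set $c:=1$ if $K<M_2$. If $K=M_2$, set $c:=2$ when $\varepsilon>0$ or $d=2$, and $c:=3/2$ otherwise. The two-round test recalls every sequence not covered by $\mathcal A$, so soundness fails only if $\mathcal A$ contains a false pair.

Assume that $C\le4\Delta^2$ and that $a=(i,j)\in\mathcal A$ is false. We will find $\mathcal S\subseteq\mathcal A_0$ with

$$|\mathcal S|\le4,\qquad\sum_{b\in\mathcal S}C_b\ge(2c-o(1))\Delta^2.\tag{9}$$

If $\mathcal A_1$ contains four false pairs, (6) already gives (9). We may thus assume that it contains at most three.

*1) Separation of the remaining pairs.* Step 1 deletes $m$ disjoint groups of four sequences. In one of these groups, $\sum e_v^2\le4\Delta^2/m$, so any two of its $e_v$ sum to at most $\delta\Delta$. By Lemma 4, the two distributions in each of its pairs are within $2\delta\Delta<\Delta$, so both pairs are true. The two first-database types in this group are therefore at least $(1-\delta)\Delta$ apart.

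Each deletion selects the smallest remaining distance. Hence distinct pairs $b=(i',j')$ and $b'=(i'',j'')$ of $\mathcal A_1$ satisfy

$$h(Z_{i'},Z_{i''})\ge(1-\delta)\Delta,\qquad h(W_b,W_{b'})\ge(1-3\delta)\Delta.\tag{10}$$

The second inequality uses $h(W_b,Z_{i'})\le h(Z_{i'},Z_{j'})\le\delta\Delta$.

*2) The component of the false pair.* Consider the graph on the sequences whose edge set is the symmetric difference of $\mathcal M$ and $\mathcal A_1$. The component of $a$ is a path or a cycle whose edges are alternately true and false. It has at most three false edges, and hence at most eight vertices.

Along a true edge $(v,v')$ the type moves by at most $e_v+e_{v'}$. Along a false edge it moves by at most $\delta\Delta$. True edges are disjoint, so every vertex $v$ of the component satisfies

$$h(Z_v,Z_i)\le\sqrt{8C}+3\delta\Delta\le6\Delta,\qquad h(P_v,Z_i)\le8\Delta.\tag{11}$$

By (4) and (10), at most $14^d$ pairs of $\mathcal A_1$ have their first type within $6\Delta$ of $Z_v$. If $v$ were not covered by $\mathcal A_1$, Step 2 would therefore have marked $a$. Thus $\mathcal A_1$ covers the whole component.

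If the component is a path, its end edges must be false and its end vertices unmatched. The path has an odd number of edges, so its ends lie in different databases. This forces $K<M_2$ and $c=1$. By (6), an end edge gives (9).

Otherwise the component is a cycle with $k\in\{2,3\}$ false edges. Let $\mathcal S$ consist of these edges. By (6), claim (9) holds if $c=1$, and also if $c=3/2$ and $k=3$.

*3) The case $c=3/2$, $k=2$.* The two false edges $b,b'$ join the same two distributions $P,Q$. Put $G:=\sqrt{PQ}$. Parts (c) and (a) of Lemma 2, together with (10), give

$$\begin{aligned}C_b+C_{b'}&\ge2h^2(P,Q)+2h^2(W_b,G)+2h^2(W_{b'},G)\\&\ge2\Delta^2+h^2(W_b,W_{b'})\ \ge\ (3-6\delta)\Delta^2.\end{aligned}$$

*4) The case $c=2$.* Let $\sigma$ be the least value of $\sqrt{P_v(x)}$ over symbols $x$ and vertices $v$ of the cycle. We first show that $\Delta/\sigma=o(1)$. If $\varepsilon>0$, this follows from Lemma 1.

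If $d=2$, fix $x$ and write $\sqrt{Z_{i'}(x)}=\sin\vartheta_{i'}$ with $\vartheta_{i'}\in[0,\pi/2]$. By (10), the angles belonging to pairs of $\mathcal A_1$ differ by at least $(1-\delta)\Delta$. Step 3 did not mark $a$, so $\vartheta_i\ge m(1-\delta)\Delta$ and $\sqrt{Z_i(x)}\ge m\Delta/2$. Now (11) gives $\sigma\ge(m/2-8)\Delta$, as required.

Go around the cycle, recording $\sqrt{P_v}$ at each true edge and $\sqrt{W_b}$ at each false edge. This produces a closed polygon $y_1,\dots,y_{2k}$ in $\mathbb R^d$, with indices taken modulo $2k$. By (7) and Lemma 2(a), each side has length at most $3\Delta$. Lemma 2(b) then gives

$$\sum_{b\in\mathcal S}C_b\ge(2-o(1))\sum_l\|y_{l+1}-y_l\|^2.\tag{12}$$

For every $2k$-th root of unity $\omega$, we have

$$|\omega^2-1|^2\le4\cos^2\!\big(\tfrac{\pi}{2k}\big)\,|\omega-1|^2.$$

The factor $4\cos^2(\pi/2k)$ equals $k$ for $k=2,3$. Parseval's identity therefore yields

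$$\sum_l\|y_{l+2}-y_l\|^2\le k\sum_l\|y_{l+1}-y_l\|^2.$$

By (10) and the definition of $\Delta$, each of the $2k$ terms on the left is at least $(1-3\delta)^2\Delta^2$. Substituting into (12) gives $\sum_bC_b\ge(4-o(1))\Delta^2$. This completes the proof of (9).

*5) Mismatch exponent.* By (7) and (9), failure of soundness implies $C\ge(2c-o(1))\Delta^2$. This conclusion also holds when $C>4\Delta^2$. Hence (3) and (8) give

$$E(\Phi|\mathbf P)\ge\frac{M}{M+L}\,(2c-o(1))\Delta^2.$$

When $M_1/K\to1$, (5) gives $L=o(M)$. Lemma 1 gives $E_{\rm s}\le(2+o(1))\Delta^2$. The gain is therefore at least $c-o(1)$. ∎

### C. Achievability for Theorem 3

Put $\Gamma:=\sqrt2\Delta$. Let $\lambda':=\log2$ if $\varepsilon=0$, and $\lambda':=1-\Gamma/\sqrt\varepsilon$ if $\varepsilon>0$. By Lemma 1, $\lambda'=\lambda-o(1)$. We show that the three-round test is sound whenever

$$C\le\lambda'(1-4\delta)^2\Gamma^2\qquad\text{and}\qquad\sum_{v\text{ seed}}D(Z'_v\|P_v)\le\delta^2\Gamma^2.\tag{13}$$

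*1) The first round.* Every $e_v$ is at most $(1-4\delta)\Gamma$. Call a pair *short* if $h(Z_i,Z_j)\le(1-4\delta)\Gamma$. Every true pair is short. For $\varepsilon=0$ this follows from Lemma 2(e). For $\varepsilon>0$, Lemma 2(b) gives

$$\lambda'h^2(Z_i,Z_j)\le2\lambda'(e_i^2+e_j^2)\le C.$$

The right side of (7) is less than $\Gamma$. By (6), $\mathcal A_0$ thus covers only matched sequences and contains at most one false pair. It follows that exactly $2m$ matched sequences are uncovered. Moreover, every true pair outside $\mathcal A_0$ is eligible, since otherwise its members would belong to two different false pairs of $\mathcal A_0$.

*2) The seeds.* A short eligible pair contains either an uncovered matched sequence or an unmatched sequence. In the second case $e_i+e_j\ge4\delta\Gamma$, so $e_i^2+e_j^2\ge64\Gamma^2/m$. A family of disjoint short eligible pairs therefore has at most $2m+m/64<3m$ members.

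Suppose that a true pair outside $\mathcal A_0$ contained no seed. It would be available at every greedy step, so $3m$ pairs would be chosen and all would be short. This is impossible. Hence every true pair outside $\mathcal A_0$ contains a seed.

*3) The lists.* Let $v$ be a matched seed. By (13), $h(Z'_v,P_v)\le\delta\Gamma$. The first-round type of its true partner is thus within $(1-3\delta)\Gamma$ of $Z_v'$. Consider all sequences $v'$ of the other database with $h(Z_{v'},Z'_v)\le(1-3\delta)\Gamma$.

At most $\delta^{-2}\le m$ of them have $e_{v'}>\delta\Gamma$. Each of the others satisfies $h(P_{v'},P_v)<\Gamma$ and is therefore matched. By (4), there are at most $(1+2\sqrt2)^d\le4^d$ of those. So the true partner of $v$ is listed.

All true pairs outside $\mathcal A_0$ now lie inside $\mathcal R$. A false pair of $\mathcal A_0$ meets such a pair, so it is not accepted. A pair of $\mathcal A_0$ that is not accepted lies inside $\mathcal R$ by Step 3. This proves soundness.

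*4) Mismatch exponent.* By (3), the two conditions in (13) fail with exponents, per unit of $n$, at least $(\lambda-o(1))\Gamma^2$ and $m\delta^2\Gamma^2=8\Gamma^2$. Here $L=O(K^{2/3})=o(M)$. Combining (8) with Lemma 1 gives gain at least $\lambda-o(1)$. ∎

### D. Converse for Theorem 2

For $K<M_2$, Theorem 1 gives $\gamma_{\rm a}=M/(2K)\to1$. The remaining bounds come from two constructions.

*1) Exchanges.* Form $\lfloor K/2\rfloor$ groups of two true pairs. In $\mathbf P'$, the two pairs of group $g$ have distributions $R_g^+$ and $R_g^-$. Obtain an alternative by exchanging these two distributions within one group and one database.

There are $T=2\lfloor K/2\rfloor$ alternatives, and each sequence changes in at most one of them. Thus $D_*\sim8t^2$, and Lemma 1 gives $E_*\sim8t^2$. By Lemma 3(i), for all $d$ and $\varepsilon$,

$$\gamma_{\rm a}\le\frac{M}{2\lfloor K/2\rfloor}\longrightarrow2.$$

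*2) Three-cycles.* Let $\varepsilon=0$ and $d\ge5$, and choose distinct base distributions on $\{4,\dots,d\}$. Form $T=\lfloor K/3\rfloor$ groups of three true pairs. Denote the pairs of group $g$ by $(i_l,j_l)$, with $l\in\{1,2,3\}$ read cyclically. In $\mathbf P'$, both $i_l$ and $j_l$ have distribution

$$(1-\mu)R_g+\mu\mathbf 1_l.$$

In $\mathbf P^g$, only group $g$ changes: $i_l$ receives $A_l$ and $j_l$ receives $A_{l-1}$, where

$$A_l:=(1-2\mu)R_g+\mu\mathbf 1_l+\mu\mathbf 1_{l+1}.$$

The true pairs of this group become $(i_l,j_{l+1})$. Every changed sequence contributes the same divergence, so as $\mu\to0$,

$$D_*=(1-\mu)\log\frac{1-\mu}{1-2\mu}\sim\mu.$$

In both changed and unchanged groups, distinct distributions have squared distance $2\mu$. All other distances between distinct distributions stay bounded away from zero. Lemma 1 gives $E_*\sim4\mu$, and Lemma 3(i) yields

$$\gamma_{\rm a}\le\frac{M}{4\lfloor K/3\rfloor}\longrightarrow\frac32.$$

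Since $\gamma_{\rm f}\le\gamma_{\rm a}$, this completes the proof of Theorem 2. ∎

### E. Converse for Theorem 3

Let $\mathbf P'$ have only $K-1$ true pairs. Choose $T=M_2-K+1\ge2$ further disjoint pairs $(i_g,j_g)$. The alternative $\mathbf P^g$ will make the $g$-th of these pairs true and leave everything else unchanged. The alternatives then have distinct matchings.

If $\varepsilon>0$, give $i_g$ and $j_g$ the distributions $R_g^+$ and $R_g^-$ in $\mathbf P'$, and give both $R_g$ in $\mathbf P^g$. Then $D_*\sim2t^2$ and $E_*\sim4t^2$.

If $\varepsilon=0$ and $d\ge4$, choose distinct base distributions on $\{3,\dots,d\}$. In $\mathbf P'$, give $i_g$ and $j_g$ the distributions

$$(1-\mu)R_g+\mu\mathbf 1_1\qquad\text{and}\qquad(1-\mu)R_g+\mu\mathbf 1_2.$$

In $\mathbf P^g$, give both their average. Then $D_*=\mu\log2$. The other $T-1$ pairs remain at squared distance $2\mu$, so $E_*\sim2\mu$.

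In both cases $D_*/E_*\to\lambda/2$, and Lemma 3(ii) gives $\gamma_{\rm f}\le\lambda M/(2(M_2-K))$. ∎

## VII. Conclusion

Whether sequence matching needs a random sample size depends on the overlap of the databases. With almost complete overlap, two rounds under a fixed budget asymptotically attain the optimal sequential exponent, and they exceed it when every sequence of the smaller database has a match. With small overlap, random stopping improves the optimal gain by an unbounded factor.

Three questions remain. First, for $K=M_2$, $\varepsilon=0$ and $d\in\{3,4\}$, Theorem 2 only places the gain between $3/2$ and $2$. Second, for equal-sized databases with $K/M_2$ tending to a constant in $(0,1)$, we determine $\gamma_{\rm f}$ only up to a constant factor. Third, all our tests use the value of $K$, and the case of an unknown number of matches is not covered.

## Appendix

### A. Proof of Lemma 1

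Let $\mathcal A\ne\mathcal M$ be a $K$-matching. If it covers an unmatched sequence, the corresponding pair contributes at least $\psi(\Delta_{\rm u})$ to (2). Otherwise $\mathcal A$ permutes the matched sequences and has at least two false pairs, which contribute at least $2\psi(\Delta_{\rm m})$.

The second value is attained by exchanging the two closest true pairs. To attain the first, add a pair that achieves $\Delta_{\rm u}$. Then delete the true pair that it meets, or any true pair if it meets none.

Applying (4) to the square roots of the $K$ matched distributions gives $K\le(1+2/\Delta_{\rm m})^d$. The last claim follows from $\psi(t)\le t^2/(1-t^2/2)$. ∎

### B. Proof of Lemma 2

Let $\phi(u):=2u^2\log u-u^2+1$. Then $\phi(1)=0$, $\phi'(u)=4u\log u$, and

$$D(W\|P)=\sum_xP(x)\,\phi(u_x),\qquad u_x:=\sqrt{W(x)/P(x)}.$$

(a) The inequality $u\log u\ge u-1$ gives $\phi(u)\ge(u-1)^2$.

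(b) For $u\ge1$, integrating $\phi'(t)\ge4(t-1)$ gives $\phi(u)\ge2(u-1)^2$. For $u\le t\le1$ we have $-\phi'(t)\ge4u(1-t)$, so $\phi(u)\ge2u(1-u)^2$. Finally, $\min\{1,u_x\}\ge1-h(W,P)/\sigma$.

(c) Expand both sides.

(d) We claim that $\sqrt{\phi(u)}+\sqrt2\,u$ is nondecreasing. This is clear for $u\ge1$. For $0<u<1$, it is equivalent to $2u^2\log^2u\le\phi(u)$. With $y=-\log u$, this reads $1+2y+2y^2\le e^{2y}$, which holds. Apply the claim in each coordinate, multiply by $\sqrt{P(x)}$, and use the Euclidean triangle inequality.

(e) Fix a coordinate, with entries $w,z$ of $W,Z$ not both zero. The contribution to the left side is smallest when $P(x)=(w+z)/2$. It then equals $(w+z)(\log2)(1-H(q))$, where $q=w/(w+z)$ and $H$ is the binary entropy in bits. The bound $H(q)\le2\sqrt{q(1-q)}$ (see [19]) shows that this is at least $(\log2)(\sqrt w-\sqrt z)^2$. ∎

## References

[1] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, 1989.

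[2] J. Unnikrishnan, "Asymptotically optimal matching of multiple sequences to source distributions and training sequences," *IEEE Trans. Inf. Theory*, 2015.

[3] L. Zhou, Q. Wang, J. Wang, L. Bai and A. O. Hero, "Large and small deviations for statistical sequence matching," *IEEE Trans. Inf. Theory*, 2024.

[4] M. Haghifam, V. Y. F. Tan and A. Khisti, "Sequential classification with empirically observed statistics," *IEEE Trans. Inf. Theory*, 2021.

[5] C.-Y. Hsu, C.-F. Li and I-H. Wang, "On universal sequential classification from sequentially observed empirical statistics," *Proc. IEEE ITW*, 2022.

[6] C.-F. Li and I-H. Wang, "A unified study on sequentiality in universal classification with empirically observed statistics," arXiv:2401.16213.

[7] L. Zhou, Q. Wang, Y. Wei and J. Wang, "Large deviations for sequential tests of statistical sequence matching," arXiv:2506.03976, 2025.

[8] L. Zhou, "Exponentially consistent low complexity tests for statistical sequence matching," arXiv:2608.10455, 2026.

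[9] R. C. Yavas, Y. Huang, V. Y. F. Tan and J. Scarlett, "A general framework for clustering and distribution matching with bandit feedback," arXiv:2409.05072.

[10] J.-Y. Audibert, S. Bubeck and R. Munos, "Best arm identification in multi-armed bandits," *Proc. COLT*, 2010.

[11] G. Imbens, C. Qin and S. Wager, "Admissibility of completely randomized trials: A large-deviation approach," arXiv:2506.05329, 2025.

[12] M. Feder and N. Merhav, "Universal composite hypothesis testing: A competitive minimax approach," *IEEE Trans. Inf. Theory*, 2002.

[13] J. Komiyama, T. Tsuchiya and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," *Proc. NeurIPS*, 2022.

[14] R. Degenne, "On the existence of a complexity in fixed budget bandit identification," *Proc. COLT*, 2023.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[16] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, 1979.

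[17] Z. Karnin, "Verification based solution for structured MAB problems," *Proc. NIPS*, 2016.

[18] E. Kaufmann, O. Cappé and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, 2016.

[19] J. Lin, "Divergence measures based on the Shannon entropy," *IEEE Trans. Inf. Theory*, 1991.
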